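# Polynomial Complexity of the BFGS Algorithm on Barrier Functions with a Generalized Wolfe Linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract** We apply the unmodified BFGS algorithm to one fixed function, the sum of a linear term and a $\nu$-self-concordant barrier in $n$ variables. The algorithm starts at the analytic center, with an initial matrix not exceeding the Hessian there. With a generalized Wolfe linesearch and a suitably small cap on the steps, it reaches a neighborhood of the minimizer in $O((n+\sqrt\nu)\nu^5L^3)$ iterations. Here $L$ is logarithmic in $\nu$, in the size of the linear term and in the error of the initial matrix. A single BFGS run therefore solves linear and semidefinite programs with a known center in polynomially many iterations. We also construct problems of the same class in two variables on which exact linesearches, and all strong Wolfe linesearches with a sufficiently small curvature constant, need a number of iterations exponential in $L$.

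**Keywords** BFGS method, generalized Wolfe linesearch, self-concordant barrier, polynomial complexity, superlinear convergence.

**Classification** AMS(2020) 90C53, 90C51, 90C25

## 1. Introduction

Consider the problem
$$\min_{x\in Q} f(x),$$
where $Q\subset R^n$ is open and convex, $n\ge2$, and $f$ is smooth and convex with gradient $g$. From a point $x_0$ and a positive definite matrix $B_0$, the BFGS algorithm computes $d_k=-B_k^{-1}g_k$, $x_{k+1}=x_k+\lambda_kd_k$ and
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k},\tag{1}$$
where $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Powell [1] proved its global convergence under the Wolfe conditions. Liu, Han and Xu [2] showed that global convergence persists when the curvature constant $\varepsilon_2$ is replaced by $\max\{\varepsilon_2,1-\|s_k\|^p\}$ with $p<1$. Their linesearch may stop when the slope has hardly changed. We ask whether these additional steps can make the algorithm faster, and we show that the gain can be exponential. We take $p=-1$, measure the step in an affine invariant way, and add a cap.

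**CGW linesearch method.** Fix $0<\varepsilon_1<\varepsilon_2<1$, $\varepsilon_1<\frac12$ and $r>0$. Choose any $\lambda_k>0$ with $x_{k+1}\in Q$ and
$$f(x_{k+1})\le f(x_k)+\varepsilon_1g_k^Ts_k,\tag{2}$$
$$g_{k+1}^Td_k\ge\max\Big\{\varepsilon_2,\ 1-\frac{r^2}{4|g_k^Ts_k|}\Big\}g_k^Td_k,\tag{3}$$
$$y_k^Ts_k\le r^2.\tag{4}$$

We study $f(x)=t\,c^Tx+F(x)$, where $F$ is a self-concordant barrier [3, 4]. For $t$ of order $1/\epsilon$, minimizing $f$ solves a convex program to accuracy $\epsilon$. The global bounds for BFGS known to us grow polynomially with the condition number [7, 8], with the inverse accuracy [9], or with $f(x_0)-\min f$ [11]. None of them gives a bound polynomial in $\log t$. Steplengths adapted to self-concordance were introduced in [10], with asymptotic convergence results.

Polynomial bounds are known for other quasi-Newton schemes. Gondzio and Sobral [12] alternate Newton and Broyden steps. Vladu [13] uses a different update and needs only $\tilde O(\sqrt{n\nu}\log(1/\epsilon))$ gradients of a strongly self-concordant barrier. Both schemes follow the central path by changing the barrier parameter.

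Here $t$ is fixed, and formula (1) is never modified or restarted. Starting from the analytic center, with $B_0\preceq\nabla^2f(x_0)$ and $r$ small, the iterates follow the central path by themselves. This gives a bound polynomial in $n$, $\nu$ and $\log t$ (Theorems 1 and 2). Sufficiently accurate linesearches can need a number of iterations proportional to $t$ (Theorem 3). Our exponents are large, and we make no claim of practical efficiency.

Several ideas come from interior point theory. Central paths are trajectories of the Newton vector field [14], and a short-step primal-dual affine scaling method is polynomial [15]. The near monotonicity of the Hessian in Lemma 5 has a counterpart for linear programming in [16]. Slow progress of long steps along a curved boundary was studied for Karmarkar's algorithm in [17].

## 2. Some Lemmas

Write $G(x)=\nabla^2f(x)$, $\|h\|_x^2=h^TG(x)h$, and $\|\cdot\|_x^*$ for the dual norm. A subscript $k$ refers to $x_k$. Our assumption is

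**(H)** (i) $f\in C^3(Q)$, $G(x)\succ0$, $|D^3f(x)[h,h,h]|\le2\|h\|_x^3$, and $f\to+\infty$ at the boundary of $Q$.

(ii) $\|g(x)-g_0\|_x^*\le\sqrt\nu$ for all $x\in Q$, where $\nu\ge1$.

(iii) $\kappa^{-1}G_0\preceq B_0\preceq G_0$.

Parts (i) and (ii) say that $F(x)=f(x)-g_0^Tx$ is a $\nu$-self-concordant barrier with analytic center $x_0$. We assume that no $g_k$ vanishes, since otherwise the algorithm stops at the minimizer. Put
$$\eta_k=\|g_k\|_k^*,\quad l_k=\|s_k\|_k,\quad\delta_k=-g_k^Ts_k,\quad\tau_k=y_k^Ts_k,\quad q_k=g_k^TB_k^{-1}g_k.$$
Condition (3) then reads
$$\tau_k\ge\min\{(1-\varepsilon_2)\delta_k,\ r^2/4\}.\tag{5}$$
In Sections 2–4 we take
$$L\ge\log\big(3\nu\kappa(1+\eta_0)\big),\qquad 0<r\le r_0=\frac{c_0}{(n+\sqrt\nu)\nu^{9/2}L^2},\qquad N=\Big\lceil\frac{102\sqrt\nu L}{r}\Big\rceil.\tag{6}$$
Here $c_0>0$ is a sufficiently small constant depending only on $\varepsilon_1,\varepsilon_2$. The letter $C$ and the symbol $O$ involve constants depending only on $\varepsilon_1,\varepsilon_2$.

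**Lemma 1** ([3, §§4.1–4.2]) *Assume (H). Let $x\in Q$ and $l=\|s\|_x$.*

*(a) If $l<1$, then $x+s\in Q$ and $(1-l)^2G(x)\preceq G(x+s)\preceq(1-l)^{-2}G(x)$.*

*(b) If $x+s\in Q$, then $(g(x+s)-g(x))^Ts\ge l^2/(1+l)$ and $f(x+s)\ge f(x)+g(x)^Ts+l-\log(1+l)$.*

*(c) If $\eta=\|g(x)\|_x^*<1$, then $f(x)-\min f\le-\eta-\log(1-\eta)$.*

*(d) $\nabla F(x)^T(z-x)\le\nu$ for all $z\in Q$.*

By (4) and parts (a), (b), every step satisfies
$$l_k\le2r,\qquad\|y_k-G_ks_k\|_k^*\le Crl_k,\qquad\tau_k=(1+O(r))l_k^2.\tag{7}$$

The next lemma is a variant of a standard estimate in [3, §4.2].

**Lemma 2** *For $x,z\in Q$,*
$$\|z-x\|_x\le3\nu+2\max\{0,-\nabla F(x)^T(z-x)\}.$$

**Proof** We may suppose that $\rho=\|z-x\|_x>1$. Let $x'=x+(z-x)/\rho$. Lemma 1(b) gives $\nabla F(x')^T(z-x)\ge\nabla F(x)^T(z-x)+\rho/2$, and Lemma 1(d) gives $(1-1/\rho)\nabla F(x')^T(z-x)\le\nu$. Hence $(\rho-1)/2\le\nu+\max\{0,-\nabla F(x)^T(z-x)\}$. □

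In particular $\|z-x_0\|_0\le3\nu$ on $Q$. So $Q$ is bounded and $f$ has a unique minimizer $x^*$, with value $f^*$.

**Lemma 3** *Let*
$$\bar\lambda_k=\min\Big\{\Big(1-\frac{\varepsilon_1+\varepsilon_2}2\Big)\frac{q_k}{\|d_k\|_k^2},\ \frac{3r}{4\|d_k\|_k}\Big\}.$$
*Every $\lambda$ with $|\log(\lambda/\bar\lambda_k)|\le1/C$ satisfies (2)–(4). A search starting at $\lambda=1$ finds an admissible step in $O(\log(2+|\log\bar\lambda_k|))$ trials, without using the Hessian.*

**Proof** For such $\lambda$, Lemma 1(a) gives $\tau_k=(1+O(r))\lambda^2\|d_k\|_k^2$, while $\delta_k=\lambda q_k$. Thus (4) and (5) hold, and $\tau_k\le(1-\varepsilon_1)\delta_k$. By convexity, $f(x_{k+1})-f(x_k)\le\tau_k-\delta_k$, which gives (2).

Also by convexity, the steps violating (3) form an initial interval, and those leaving $Q$ or violating (2) or (4) form a final interval. Bracket by trying $\lambda=2^{\pm2^i}$, and then bisect $\log\lambda$. □

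Since $B_ks_k=-\lambda_kg_k$, formula (1) can be written as
$$B_{k+1}=W_k+\frac{y_ky_k^T}{\tau_k},\qquad W_k=B_k-\frac{g_kg_k^T}{q_k}\succeq0,\qquad W_ks_k=0.\tag{8}$$
Let $v_k=G_k^{-1}g_k/\eta_k$, so that $-v_k$ is the unit Newton direction. Choose an $n\times(n-1)$ matrix $Z_k$ such that the columns of $[Z_k,v_k]$ are $G_k$-orthonormal. Then $g_k^TZ_k=0$. Define
$$\beta_k=\mathrm{Tr}(Z_k^TB_kZ_k)=\mathrm{Tr}(Z_k^TW_kZ_k),\qquad E_k=v_k^TW_kv_k,\qquad z_k=\eta_k^2/q_k.$$
Cramer's rule in this basis gives
$$D_k:=\frac{\det B_k}{z_k}=\det G_k\cdot\det(Z_k^TB_kZ_k).\tag{9}$$
Let $\theta_k\in[0,\pi/2)$ be the $G_k$-angle between $s_k$ and $-v_k$, so that $\delta_k=\eta_kl_k\cos\theta_k$. Put
$$\xi_k=\sin\theta_k+r,\qquad\sigma_k=\frac{l_k\cos\theta_k}{\eta_k},\qquad e_k=g_{k+1}-(1-\sigma_k)g_k.$$

**Lemma 4** *Suppose that $\eta_k\ge1/4$. Then*

*(a) $\sigma_k\le8r$, $\ \|e_k\|_k^*\le Cl_k\xi_k$ and $\eta_{k+1}\ge1/5$;*

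*(b) $\det B_{k+1}/\det B_k=(1+O(r))/(z_k\cos^2\theta_k)$;*

*(c) if $\beta_k\le\bar\beta$ and $E_k\le\bar\beta$, then*
$$E_{k+1}\le E_k+\cos^2\theta_k-z_{k+1}+Cr+Cr\bar\beta\xi_k.\tag{10}$$

**Proof** Use coordinates in which $G_k=I$. Then $s_k=-l_k(\cos\theta_k\,v_k+\sin\theta_k\,h)$ for a unit vector $h\perp g_k$. By (7), $e_k=-l_k\sin\theta_k\,h+O(rl_k)$ and $g_{k+1}=g_k+O(r)$. Since $G_{k+1}=I+O(r)$, we obtain (a), and also $v_{k+1}=v_k+O(r)$.

The determinant ratio equals $\tau_k/s_k^TB_ks_k$, and $s_k^TB_ks_k=\delta_k^2/q_k=z_kl_k^2\cos^2\theta_k$. This gives (b).

From $W_ks_k=0$ we get $W_kv_k=-\tan\theta_k\,W_kh$, so $E_k\le\beta_k\tan^2\theta_k$. Therefore
$$E_k\le\bar\beta\min\{1,\tan^2\theta_k\}\le2\bar\beta\sin^2\theta_k.$$
Splitting $v_{k+1}-v_k$ along $v_k$ and $g_k^\perp$ now gives
$$v_{k+1}^TW_kv_{k+1}\le\big(\sqrt{E_k}+Cr\sqrt{\bar\beta}\big)^2\le E_k+Cr\bar\beta\xi_k.$$
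By (8),
$$E_{k+1}=v_{k+1}^TW_kv_{k+1}+(y_k^Tv_{k+1})^2/\tau_k-z_{k+1},$$
and the middle term is $\cos^2\theta_k+O(r)$ by (7). □

## 3. Polynomial Complexity of the BFGS Algorithm with the CGW Linesearch

Let $T\le\infty$ be the first index with $\eta_T<1/4$. In the lemmas of this section we suppose that $T\ge1$. For $k\le T$ put
$$\pi_k=\prod_{j<k}(1-\sigma_j),\qquad\omega_k=\frac1{\pi_k}-1,\qquad b_k=\sum_{j<k}\frac{e_j}{\pi_{j+1}}.$$
Then $g_k=\pi_k(g_0+b_k)$, and so
$$\nabla F(x_k)=b_k-\omega_kg_k=\pi_kb_k-(1-\pi_k)g_0.\tag{11}$$
Thus $b_k$ measures the distance from the central path. No step of the algorithm corrects this error, so we must bound the sum of all the angles $\theta_j$.

Let $\Theta=C_1(n+\sqrt\nu)L$. The large constant $C_1$ is fixed in Lemma 7, and $c_0$ is chosen after it. The constants $C$ in this section depend on neither. Call an index $k$ *regular* if
$$k\le\min\{T,N\},\qquad\sum_{j<k}\xi_j^2\le\Theta.$$
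For a regular $k$, the Cauchy–Schwarz inequality and (6) give
$$r\sum_{j<k}\xi_j\le r\sqrt{N\Theta}\le\frac{\alpha}{\nu^2},\qquad\alpha=\sqrt{103\,C_1c_0}.\tag{12}$$
By the choice of $c_0$, the number $\alpha$ is as small as we wish, and $2\nu^2\Theta\le1/r$.

**Lemma 5** *If $k$ is regular, then $\|b_k\|_k^*\le1/4$ and $1/\pi_k\le8\sqrt\nu$. Moreover, for all $h$ and all $j\le k$,*
$$\|h\|_j\le12\nu\|h\|_k,\qquad\|h\|_k\le24\nu(1+\eta_0)\|h\|_0.\tag{13}$$

**Proof** We use induction on $k$. Let $j<k$, and let $z\in Q$ satisfy $g_j^T(z-x_j)\le0$. By (11),
$$-\nabla F(x_j)^T(z-x_j)\le\tfrac14\|z-x_j\|_j,$$
so Lemma 2 gives $\|z-x_j\|_j\le6\nu$. This applies to $z=x_k$, because $f(x_k)\le f(x_j)$. If $\|h\|_k<1$, it also applies to one of the points $x_k\pm h$. The first inequality in (13) follows.

Consequently $\|e_j\|_k^*\le12\nu\|e_j\|_j^*$. Since $1/\pi_{j+1}\le2/\pi_j\le16\sqrt\nu$, Lemma 4(a) and (12) give
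$$\|b_k\|_k^*\le C\nu^{3/2}r\sum_{j<k}\xi_j\le C\alpha\le\tfrac14.$$
Now (11) and (H)(ii) imply
$$\omega_k\eta_k\le\sqrt\nu+\tfrac14.\tag{14}$$
As $\eta_k\ge1/5$, we get $1/\pi_k\le8\sqrt\nu$.

Finally, every $z\in Q$ satisfies $|g_0^T(z-x_k)|\le6\nu\eta_0$. The last expression in (11) and Lemma 2 then give $\|z-x_k\|_k\le6\nu+24\nu\eta_0$. Taking $z=x_0\pm h$ with $\|h\|_0<1$ proves the second inequality in (13). □

A bound on $\mathrm{Tr}(G_k^{-1}B_k)$ that grows linearly in $k$ would be too weak for our purpose. The next lemma shows that on the hyperplane $g_k^\perp$ the growth is governed by $\sum\xi_j^2$.

**Lemma 6** *If $k$ is regular and $E_j\le\Theta$ for all $j<k$, then $\beta_k\le C\nu^2\Theta$.*

**Proof** Since $\beta_0\le n$, we may take $k\ge1$. We carry the hyperplane backwards by setting
$$U_k=Z_k,\qquad U_j=U_{j+1}-\eta_j^{-1}v_jg_j^TU_{j+1}\quad(j<k).$$
Then $g_j^TU_j=0$ for every $j$. Let $\|U\|_j$ be the operator norm from Euclidean $R^{n-1}$ to the norm $\|\cdot\|_j$, and put $M=\max_{j<k}\|U_{j+1}\|_j$.

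Since $g_{j+1}^TU_{j+1}=0$,
$$U_{j+1}^Ty_j=-U_{j+1}^Tg_j=\frac{U_{j+1}^Te_j}{1-\sigma_j}.$$
The Euclidean length $p_j$ of this vector therefore satisfies $p_j\le Cl_j\xi_jM$. By (13) and (12),
$$\|U_{j+1}\|_j\le12\nu\Big(1+4\sum_{j<i<k}p_i\Big)\le12\nu+C\alpha M.$$
Hence $M\le24\nu$. It follows that $p_j^2/\tau_j\le C\nu^2\xi_j^2$ and $\sum_jp_j\le1$.

Let $X_j$ be the Frobenius norm of $W_j^{1/2}U_j$. By (8),
$$X_{j+1}^2=\|W_j^{1/2}U_{j+1}\|_F^2+\frac{p_j^2}{\tau_j}\le\big(X_j+4p_j\sqrt{E_j}\big)^2+C\nu^2\xi_j^2.$$
By induction,
$$X_k\le(X_0^2+C\nu^2\Theta)^{1/2}+4\sqrt\Theta\sum_jp_j.$$
Now $W_0\preceq G_0$, and $U_0$ is a $G_0$-orthogonal projection of $U_1$. So $X_0^2\le nM^2\le C\nu^2\Theta$. Since $\beta_k=X_k^2$, the lemma follows. □

**Lemma 7** *Every $k\le\min\{T,N\}$ is regular, and satisfies $E_k\le\Theta$ and $\beta_k\le C\nu^2\Theta$.*

**Proof** The index $0$ is regular and $E_0\le1$. Suppose that $k$ is regular and that $E_j\le\Theta$ for $j<k$. By Lemma 6, inequality (10) holds for all $j<k$ with $\bar\beta=C\nu^2\Theta$.

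Lemma 4(b) gives $D_{j+1}/D_j=(1+O(r))/(z_{j+1}\cos^2\theta_j)$. Using $z\ge1+\log z$, we get
$$\cos^2\theta_j-z_{j+1}\le-\sin^2\theta_j+\log(D_{j+1}/D_j)+Cr.$$
Summing (10) and using (12), we find
$$E_k+\sum_{j<k}\sin^2\theta_j\le1+\log(D_k/D_0)+CNr+C\alpha\Theta.$$
By (9), (13), (H)(iii) and the arithmetic-geometric mean inequality,
$$\log\frac{D_k}{D_0}\le2n\log\big(24\nu(1+\eta_0)\big)+(n-1)\log\frac{\kappa\beta_k}{n-1}\le Cn(L+\log C_1).$$
Since $Nr\le103\sqrt\nu L$ and $\xi_j^2\le2\sin^2\theta_j+2r^2$, we conclude that
$$E_k+\sum_{j<k}\xi_j^2\le C(1+\log C_1)(n+\sqrt\nu)L+C\alpha\Theta.$$
Choose $C_1$ large and then $c_0$ small, so that the right side is at most $\Theta/2$. Then $E_k\le\Theta$. As $\xi_k^2\le4\le\Theta/2$, the index $k+1$ is regular whenever $k+1\le\min\{T,N\}$. □

**Theorem 1** *Assume (H) and (6). For every choice of steplengths satisfying (2)–(4), the BFGS algorithm reaches a point with $\|g_T\|_T^*<1/4$ after $T<N$ iterations. For $r=r_0$ this is*
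$$O\big((n+\sqrt\nu)\,\nu^5L^3\big)$$
*iterations.*

**Proof** Suppose that $T\ge N$. Then all $k\le N$ are regular. At most $4\Theta/3\le\sqrt\nu L/r$ of the first $N$ steps have $\cos\theta_k<1/2$.

Consider a step with $\cos\theta_k\ge1/2$. Then $\delta_k\ge l_k/8$ and $\tau_k\le4rl_k<(1-\varepsilon_2)\delta_k$. So (5) gives $\tau_k\ge r^2/4$. Hence $l_k\ge r/3$ and $\sigma_k\ge r/(6\eta_k)$.

Put $\bar\eta=12\nu(1+\eta_0)$ and $\Omega_k=\omega_k+1/\bar\eta$. By Lemma 5,
$$\eta_k\le\|g_0+b_k\|_k^*\le\bar\eta,\tag{15}$$
and so $\eta_k\Omega_k\le3\sqrt\nu$ by (14). Every step satisfies $\Omega_{k+1}-\Omega_k=\sigma_k/\pi_{k+1}\ge\sigma_k$. At a step with $\cos\theta_k\ge1/2$ we therefore have
$$\Omega_{k+1}\ge\Big(1+\frac r{18\sqrt\nu}\Big)\Omega_k.$$
But $\Omega_0=1/\bar\eta$ and $\Omega_N\le8\sqrt\nu$. The number of these steps is thus at most
$$\frac{20\sqrt\nu}r\log(8\sqrt\nu\,\bar\eta)\le\frac{100\sqrt\nu L}r.$$
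Hence $N\le101\sqrt\nu L/r$, which contradicts (6). □

## 4. Superlinear Convergence Analysis

We use the function $\psi(A)=\mathrm{Tr}A-\log\det A$ of Byrd and Nocedal [5].

**Lemma 8** *Under the assumptions of Theorem 1, $\psi(G_k^{-1}B_k)\le CN$ for all $k\le T$.*

**Proof** For $k=0$ this follows from (H)(iii). For $k\ge1$, (8) and Lemma 7 give
$$\mathrm{Tr}(G_k^{-1}B_k)\le2(\beta_{k-1}+E_{k-1}+2)\le CN.$$
Summing (10) gives $\sum_{j=1}^kz_j\le CN$, and $z_0\le1$. By Lemma 4(b), $\log\det B_k\ge\log\det B_0-CN$. By (13) and (H)(iii),
$$\log\det G_k\le\log\det B_0+CnL\le\log\det B_0+CN.$$
Together these prove the lemma. □

**Theorem 2** *Assume (H) and (6), and let the steplengths satisfy (2)–(4).*

*(a) For $0<\epsilon<1$, we have $f(x_k)-f^*\le\epsilon$ whenever $k\ge C(N+\log(1/\epsilon))$.*

*(b) The search of Lemma 3 takes $O(\log(N+k))$ trials at iteration $k$.*

*(c) If the unit step is taken whenever it is admissible, then $x_k\to x^*$ Q-superlinearly.*

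**Proof** Use coordinates in which $G(x^*)=I$, and write $|\cdot|$ for the Euclidean norm. By Lemma 1(c),
$$f(x_T)-f^*\le-\tfrac14-\log\tfrac34<\tfrac13-\log\tfrac43.$$
Lemma 1(b) then gives
$$|x_k-x^*|\le\tfrac13\qquad(k\ge T).\tag{16}$$
On this ball $\frac49I\preceq G\preceq\frac94I$. In particular $\psi(B_T)\le CN$ by Lemma 8.

Let $\phi_k$ be the Euclidean angle between $s_k$ and $-g_k$. For $k\ge T$ we have $|y_k|^2/\tau_k\le9/4$ and $\tau_k/|s_k|^2\ge4/9$. The trace and determinant formulas therefore give, as in [5, proof of Theorem 2.1],
$$0<\psi(B_{k+1})\le\psi(B_k)+C+\log\cos^2\phi_k.\tag{17}$$
So for every $m\ge N$, at least half of the $m$ iterations following $T$ have $\cos\phi_k\ge1/C$.

At such an iteration, (5) gives $|s_k|\ge\min\{|g_k|,r\}/C$. Put $\Delta_k=f(x_k)-f^*$, so that $|g_k|^2\ge\Delta_k/C$. By (2),
$$\Delta_{k+1}\le\Delta_k-\min\{\Delta_k,\ r\sqrt{\Delta_k}\}/C.$$
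Thus either $\Delta_k$ falls by a fixed factor, or $\sqrt{\Delta_k}$ falls by $r/C$. Since $\Delta_T<1$ and $1/r\le N$, part (a) follows.

By Lemma 8 and (17), the eigenvalues of $G_k^{-1}B_k$ lie between $e^{-C(N+k)}$ and $e^{C(N+k)}$. Also $\eta_k\le C\bar\eta$, by (15) and (16). Hence $|\log\bar\lambda_k|\le C(N+k)$, which gives (b).

Part (a) implies $\sum|x_k-x^*|<\infty$, and $G$ is Lipschitz continuous near $x^*$. By [5, Theorem 3.2], the Dennis–Moré condition
$$|(B_k-I)d_k|/|d_k|\to0$$
holds, and so $d_k\to0$. Since $\varepsilon_1<1/2$, the unit step eventually satisfies the Wolfe conditions, and taking it gives Q-superlinear convergence [6, Theorem 6.4]. The Wolfe conditions imply (2) and (3), and $d_k\to0$ gives (4). This proves (c). □

**Corollary** *Let $F$ be a $\nu$-self-concordant barrier for a bounded set $Q$, with analytic center $x_0$. Let $\Gamma=\sup_Qc^Tx-\inf_Qc^Tx$ and $0<\epsilon<\Gamma$. Apply the BFGS algorithm with the CGW linesearch to*
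$$f(x)=\frac{2\nu}{\epsilon}c^Tx+F(x),$$
*with $B_0$ as in (H)(iii), $L=\log(6\nu^2\kappa\Gamma/\epsilon)$ and $r=r_0$. Then $c^Tx_k\le\inf_Qc^Tx+\epsilon$ for all $k\ge C(n+\sqrt\nu)\nu^5L^3$.*

**Proof** Lemma 1(a) gives $\|c\|_0^*\le\Gamma/2$, so (6) holds. We have $\nabla F(x^*)=-(2\nu/\epsilon)c$. For $k\ge T$ and $z\in Q$, (16) and Lemma 1(d) give
$$\frac{2\nu}\epsilon c^T(x_k-z)=\nabla F(x^*)^T(x^*-x_k)+\nabla F(x^*)^T(z-x^*)\le\frac{\sqrt\nu}3+\nu\le2\nu.\qquad\square$$

The corollary applies with $\nu=m$ to bounded linear programs with $m$ inequalities, and to bounded semidefinite programs with matrices of order $m$. Every linear program can be reduced to Karmarkar's canonical form [18], in which the center is known.

The initial matrix requires no Hessian. Suppose that $Q$ lies between the Euclidean balls of radii $\rho_-$ and $\rho_+$ about $x_0$. By Lemmas 1(a) and 2, $B_0=\rho_+^{-2}I$ satisfies (H)(iii) with $\kappa=(3\nu\rho_+/\rho_-)^2$.

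## 5. Exponential Complexity with Accurate Linesearches

We now consider steps for which the ratio
$$\zeta_k=\frac{g_{k+1}^Ts_k}{g_k^Ts_k}$$
is small. We construct a problem on which they drive the iterates to the boundary and trap them in a pattern of period four. Apart from the notation of (1) and (8), and $\eta_0$, the symbols of this section are new.

Let $K$ be large. Choose a smooth function $a$ on $[0,\infty)$ with $a(0)=0$, $a'>0$ and
$$|a-4|\le\tfrac1K\ \text{ on }[1,3],\qquad|a-5|\le\tfrac1K\ \text{ on }[4,12],\qquad a(h)=K(h-12)\ \text{ for }h\ge12+\tfrac{10}K.$$
Let $\Phi'=-1/a$. For $x=(u,w)$ with height $h=w-u^2>0$, define
$$\tilde f(u,w)=-u+\Phi(w-u^2).$$
This function has a positive definite Hessian, and
$$\nabla\tilde f(u,w)^T(1,\mu)=-1-\frac{\mu-2u}{a(h)}.\tag{18}$$

Apply the BFGS algorithm to $\tilde f$, and write $s_k=\ell\,(1,2u_k+m)$. The *state* at $x_k$ is $(h,m,\gamma)$, where $\gamma=(W_k)_{22}\ge0$. We omit the index $k$ and write $+$ for $k+1$. Put
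$$a=a(h),\qquad a_+=a(h_+),\qquad p=1+m/a,\qquad\chi=1-\zeta p.$$

**Lemma 9** *For each $\zeta\in(-1,1)$ there is exactly one step with ratio $\zeta$. It is given by*
$$4h_++\chi^2a_+^2=4h+m^2,\qquad2\ell=m+\chi a_+,\qquad\tau=(1-\zeta)p\ell.\tag{19}$$
*Put*
$$A=\frac1{a_+}-\frac1a,\qquad\hat m=\frac{2\ell a_+}{a-a_+},\qquad\varrho=\frac{\gamma\tau\zeta pa_+}{A^2(a_++\hat m)}.$$
*If these are defined and $\varrho\ne-1$, then*
$$m_+=\frac{\hat m-\varrho\chi a_+}{1+\varrho},\qquad\gamma_+=\frac{\gamma(\zeta pa_+)^2+A^2(a_++\hat m)^2/\tau}{(a_++m_+)^2}\le\gamma+\frac{A^2}\tau.\tag{20}$$

**Proof** Along the search line the height is $h+m\ell-\ell^2$. By (18), the derivative of $\tilde f$ with respect to $\ell$ is $-p$ at $\ell=0$, and $-1-(m-2\ell)/a_+$ at the new point. Setting the latter equal to $-\zeta p$ is equivalent to (19). The left side of the first equation increases strictly from $0$ to $\infty$, so it determines $h_+$ uniquely and continuously.

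Let $z(\mu)=(1,2u_++\mu)$. Since $W$ has rank one and $Ws=0$, we have
$$z(\mu)^TWz(\mu')=\gamma(\mu+\chi a_+)(\mu'+\chi a_+).$$
By (18), $y^Tz(\mu)=-A(\mu-\hat m)$ and $g_+^Tz(-a_+)=0$.

The next direction spans the solutions $d$ of $z(-a_+)^TB_+d=0$. By (8), $d=z(m_+)$ is a solution when $m_+-\hat m=-\varrho(m_++\chi a_+)$. This is the formula for $m_+$. The quadratic forms $W_+$ and $B_+$ agree at $z(-a_+)$, which gives the formula for $\gamma_+$. The inequality follows from $W_+\preceq B_+$. □

For an exact step, $\zeta=0$, these formulas reduce to
$$4h_++a_+^2=4h+m^2,\qquad m_+=\frac{a_+(m+a_+)}{a-a_+},\qquad\gamma_+=\frac{A^2}\tau.\tag{21}$$
Let
$$S=\{(h,m):\ 30\le a(h)\le K^{1/2},\ |m|\le K^{-1/2}\}.$$

**Lemma 10** *For every sufficiently large $K$ there are $\bar\gamma\ge K$ and $\bar\varepsilon\in(0,1/10]$ with the following property. If the state enters $S\times[0,\bar\gamma]$ and all later steps have $|\zeta|\le\bar\varepsilon$, then all later steps have $|\ell|\le25$ and $h\le13$.*

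**Proof** First take four exact steps from a point of $S$. All the values below hold up to errors that tend to zero as $K\to\infty$, uniformly on $S$. Initially $h=12$, $m=0$ and $a\ge30$. Equations (21) give in turn:

| Step | $4h_++a_+^2$ | $a_+$ | $4h_+$ | $m_+$ |
|---|---|---|---|---|
| 1 | $48$ | $5$ | $23$ | $[0,1]$ |
| 2 | $[23,24]$ | $4$ | $[7,8]$ | $[16,20]$ |
| 3 | $[263,408]$ | $[14,19]$ | $48$ | $[-55,-38]$ |

In the third step we used $a_+/(a_+-4)\in[19/15,\,14/10]$ and $m+a_+\in[30,39]$.

In the fourth step $h_+-h=(a_+-a)/K$, so that $a_+=|m|+O(1/K)$. Since $m<0$, (21) gives $m_+=O(1/K)$. Thus four exact steps map $S$ into its interior. In each of them $|\ell|\le20$, $a_+\ne a$ and $p\ne0$. Hence also $a_++\hat m=a_+ap/(a-a_+)\ne0$.

Now fix $K$. By (21), the value of $\gamma$ after these four steps is a continuous function on $S$, independent of the initial $\gamma$. Choose $\bar\gamma\ge K$ larger than its maximum. By Lemma 9, the four-step map is continuous in the state and the four ratios near the compact set $S\times[0,\bar\gamma]\times\{0\}$. For small $\bar\varepsilon$ it therefore maps $S\times[0,\bar\gamma]$ into itself, with the stated bounds on $\ell$ and $h$. □

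The next lemma brings the iterates from the center to this trap.

**Lemma 11** *Let $K$ be sufficiently large. Suppose that $a\ge K^{5/3}$, $|m|\le K^{-1/2}$, $\gamma\le K/a^2$ and $|\zeta|\le1/10$. Then*
$$\sqrt{Ka}\le Ka_+\le4\sqrt{Ka},\qquad|m_+|\le K^{-1/2},\qquad\gamma_+\le K/a_+^2,\qquad0<\ell\le\sqrt h+1.$$

**Proof** In this proof the constants are independent of $K$. We have $\chi\in[0.8,1.2]$. The first equation in (19) forces $a_+\ge10$, so it becomes
$$\chi^2a_+^2+\frac{4a_+}K=\frac{4a}K+m^2.$$
Hence $\chi a_+=(2+o(1))\sqrt{a/K}$ as $K\to\infty$, which gives the first assertion. The bound on $\ell$ follows from (19).

Both $\ell$ and $\tau$ are of order $a_+$, and $A$ is of order $1/a_+$. Consequently
$$0<\hat m\le\frac{Ca_+^2}a\le\frac CK,\qquad|\varrho|\le C\gamma a_+^3\le\frac C{Ka_+}.$$
Now (20) gives $|m_+|\le C/K\le K^{-1/2}$ and $\gamma_+\le K/a^2+C/a_+^3\le K/a_+^2$. □

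**Theorem 3** *There are absolute constants $\bar\varepsilon,c_1>0$ and $\nu\ge1$, and a sequence of problems satisfying (H) with $n=2$, $B_0=G_0$, this $\nu$, and $\eta_0\to\infty$, with the following property. Every BFGS sequence whose steps satisfy*
$$|g_{k+1}^Ts_k|\le\bar\varepsilon\,|g_k^Ts_k|\tag{22}$$
*has $f(x_k)-f^*\ge c_1\eta_0$ for all $k\le c_1\eta_0$.*

**Proof** Fix a large $K$, and take $\bar\varepsilon$ from Lemma 10. Constants may now depend on $K$. For a large integer $J$, choose $R$ so that $Ka(R^2)=K^{(4/3)2^J}$, and let $x_0=(0,R^2)$.

We first follow the algorithm on $\tilde f$, starting from
$$B_0=\nabla^2\tilde f(x_0)=\mathrm{diag}(2/a_0,\ K/a_0^2).$$
Then $m_0=2/K$ and $\gamma_0\le K/a_0^2$. By Lemma 11 and induction,
$$K^{(4/3)2^{J-j}}\le Ka_j\le16K^{(4/3)2^{J-j}}\qquad(0\le j\le J).$$
In particular $K^{1/3}\le a_J\le16K^{1/3}$, and the state at $x_J$ lies in $S\times[0,\bar\gamma]$.

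The first step has $\ell\le R+1$. The next $J-1=O(\log\log R)$ steps have $\ell=O(\sqrt R)$, and Lemma 10 applies to all later steps. Hence, for large $J$,
$$|u_k|\le2R,\qquad h_k\le R^2,\qquad w_k\le5R^2\qquad(k\le R/30).\tag{23}$$

Next we close the domain. Let $V=10R^2$ and $Q=\{u^2<w<2V\}$. Define $\varphi\in C^3$ by $\varphi(t)=0$ for $t\le1$ and $\varphi''(t)=(t-1)^2/(2-t)^2$ for $1\le t<2$. Then $\varphi\to\infty$ as $t\to2$, and
$$|\varphi'|\le C(1+\varphi'')^{1/2},\qquad|\varphi'''|\le C(1+\varphi'')^{3/2}.$$
Put $\hat f=\tilde f+\varphi(w/V)$. It tends to $+\infty$ at the boundary of $Q$.

For a direction $z=(z_1,z_2)$, let
$$\rho^2=\frac{(z_2-2uz_1)^2}{h^2}+\frac{2z_1^2}h.$$
On $(0,\infty)$, the functions $-h\Phi'$ and $h^2\Phi''$ lie between two positive constants, and $h^3\Phi'''$ is bounded. So the first, second and third derivatives of $\Phi(w-u^2)$ along $z$ are respectively $O(\rho)$, of exact order $\rho^2$, and $O(\rho^3)$.

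On $Q$ we have $h\le2V$ and $u^2\le2V$, so $|z_2|\le CV\rho$. Also $\nabla\hat f(x_0)=(-1,-1/a_0)$, with $a_0$ of order $V$. It follows that
$$|D^3\hat f(x)[z,z,z]|\le C\big(z^T\nabla^2\hat f(x)z\big)^{3/2},$$
$$|(\nabla\hat f(x)-\nabla\hat f(x_0))^Tz|\le C\big(z^T\nabla^2\hat f(x)z\big)^{1/2},$$
with $C$ independent of $J$. For a large constant $M\ge1$, the function $f=M\hat f$ therefore satisfies (H)(i) and (ii) with a fixed $\nu$. Moreover $\eta_0^2=M(a_0/2+1/K)$, which is of order $R^2$.

Multiplying the objective and $B_0$ by $M$ does not change the iterates. On each search line there is at most one point with a given ratio $\zeta$, and $f=M\tilde f$ for $w\le V$. So, by (23) and induction, every sequence for $f$ satisfying (22) agrees for $k\le R/30$ with a sequence for $\tilde f$ with the same ratios. Since $\Phi$ is decreasing, for these $k$ we have
$$f(x_k)\ge M\big(-2R+\Phi(R^2)\big)=f(3R,10R^2)+MR\ge f^*+R.\qquad\square$$

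On these problems, the CGW linesearch with $r=r_0$ gives $f(x_k)-f^*\le\epsilon$ after $O(\log^3\eta_0+\log(1/\epsilon))$ iterations, by Theorem 2. Exact linesearches, and all strong Wolfe linesearches with $\varepsilon_2\le\bar\varepsilon$, need at least $c_1\eta_0$ iterations.

For $\varepsilon_1<\bar\varepsilon$ and any $\varepsilon_2>\varepsilon_1$, there are always Wolfe steps satisfying (22). So neither the Wolfe conditions nor conditions (2) and (3) alone imply a polynomial bound, and the cap (4) cannot be dropped. Theorem 3 does not decide whether some special choice among the Wolfe steps with a large constant $\varepsilon_2$ is polynomial.
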